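# A Short Proof of a Logarithmic Approximation for Directed Orienteering

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *directed orienteering* problem we are given an asymmetric metric on $n$ vertices, two vertices $s,t$ and a length bound, and we look for an $s$-$t$ path within the bound that visits as many vertices as possible. Nagarajan and Ravi (Algorithmica, 2011) gave a polynomial time $O(\log^2 n/\log\log n)$-approximation algorithm. We give a short proof of their theorem in a stronger form: a deterministic polynomial time algorithm with ratio $8\log_2 OPT$, where $OPT\ge 2$ is the number of vertices on an optimal path. The algorithm repeatedly solves an assignment problem and merges the resulting cycles. Its analysis relies only on assignment duality and on basic solutions of linear systems. The same argument gives ratios $O(\log^2 k)$ for directed $k$-TSP and $O(\log n)$ for minimum ratio ATSP. Ratios at least this good are known by longer arguments, so our contribution is the proof.

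**Keywords** Orienteering · Asymmetric metrics · Approximation algorithms · Cycle covers

## 1 Introduction

Orienteering is the vehicle routing problem in which one vehicle of limited range must serve as many customers as it can. On symmetric metrics, constant factor approximations were given by Blum *et al.* [4] and Bansal *et al.* [2]. The former asked whether a poly-logarithmic factor is possible on asymmetric metrics.

Nagarajan and Ravi [12] and Chekuri *et al.* [6] answered this question independently, with ratios $O(\log^2 n/\log\log n)$ and $O(\log^2 OPT)$ respectively. The proof in [12] solves a linear program with cut constraints and groups the vertices by fractional value. It then applies directed splitting-off theorems, and rounds each group with the algorithm of Asadpour *et al.* [1] for the asymmetric traveling salesman problem (ATSP). Three further reductions lead from the resulting tour to orienteering. With the constant factor ATSP algorithm of Svensson *et al.* [15], this route gives $O(\log n)$.

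Two recent preprints give other proofs. Zhao and Xiao [16] obtain a constant factor. They use the cut relaxation, splitting-off, a decomposition of a circulation into a forest of cycles, and a dynamic program that reduces paths to tours. Belgi and Nutov [3] obtain a logarithmic factor even for submodular rewards, through a search over histories whose suffixes are repeatedly exchanged. Both papers prove considerably more than we do. Our aim is to reach the theorem of [12] with as little machinery as possible.

### 1.1 Problem Definition

An *asymmetric metric* $(V,d)$ on $n=|V|\ge1$ vertices has nonnegative distances that satisfy $d(v,v)=0$ and the triangle inequality. Input numbers are rational and given in binary, and we scale them to be integers. Logarithms are to base 2.

A *walk* may repeat vertices, a *path* does not, and a *tour* is a closed walk. A single vertex counts as a tour of length zero. For a walk $P$, let $d(P)$ be its length and $|P|$ the number of distinct vertices on it. By the triangle inequality, skipping vertices never lengthens a walk, so it is enough for our algorithms to output walks. For a vector $x\in\mathbb R^V$ and a path $P$, we write $x(P)=\sum_{v\in P}x_v$.

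An instance of *directed orienteering* specifies vertices $s,t$ and a bound $D\ge d(s,t)$. The task is to maximize $|P|$ over $s$-$t$ walks with $d(P)\le D$, and $OPT$ denotes the maximum. (If the endpoints are not counted, the ratio grows by a factor of at most 3, provided we also try all walks $s,v,t$.)

In *directed $k$-TSP* we seek a shortest tour through a given root $r$ and at least $k$ further vertices. In *minimum ratio ATSP* we seek a tour through $r$ and at least one further vertex that minimizes its length divided by its number of non-root vertices.

### 1.2 Results and Paper Outline

We prove that directed orienteering has a deterministic polynomial time $8\log OPT$-approximation algorithm, apart from the trivial case $OPT=1$ (Theorem 4). Since $OPT\le n$, this implies the guarantee of [12].

The main step, in Sect. 2, treats walks with free endpoints. Every vertex receives the same sum of money, and we merge vertices into tours by repeated cycle covers. The dual solution of each cover says how much each current tour pays, and a tour that runs out of money is dropped. A merged tour passes its remaining money to one representative, chosen with probability proportional to what that representative contributed. This choice moves no money in expectation, and by dual feasibility the vertices of a short path pay little in each round. So some money survives $\lceil\log k\rceil$ rounds, where $k$ is the number of vertices on the path. A tour that still holds money at that point is large and has paid for its own length.

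Section 2.3 deduces the bounds for directed $k$-TSP and minimum ratio ATSP, which also imply those of [12]. Section 3 restores the endpoints. No ATSP algorithm, cut relaxation, splitting-off theorem or dynamic program is used, and we prove all the reductions that we need.

**Other Related Results** Several ingredients are borrowed. Repeated cycle covers on representatives are due to Frieze *et al.* [7]. Letting components pay for their edges out of prizes is familiar from Goemans and Williamson [9]. Closest in spirit is Nguyen's primal-dual $\lceil\log n\rceil$-approximation for prize-collecting ATSP [13], where the objective is length plus penalties. Dual prices with a small sum on every short tour also appear, for a different purpose, in [3, Lemma 4].

Meyerson *et al.* [11] chose representatives in proportion to weight in network design. Our derandomization, which maintains a distribution of small support, follows Buchbinder and Feldman [5]. Cutting a tour into short pieces is standard, see [12, 16]. Section 3 is the excess argument of [2, 4, 6], written with the regret distances of Friggstad and Swamy [8], as is also done in [16]. What we believe to be new is the combination in Lemma 1: subtract the assignment prices first, and then choose representatives in proportion to what is left.

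## 2 Walks with Free Endpoints

Suppose that some walk of length less than $\Delta$ visits $k$ vertices. In this section we find a walk of length less than $\Delta$ that visits $\Omega(k/\log k)$ vertices. We first analyze one round of merging (Lemma 1) and then iterate it (Theorem 2).

### 2.1 Cycle Covers with Prices

We use duality for the assignment problem in the following form.

**Theorem 1** (Kuhn [10]) *Given an integer matrix $M$ with rows and columns indexed by $R$, one can find in polynomial time a permutation $\pi$ of $R$ and integers $\alpha_v,\beta_v$ for $v\in R$ such that $\alpha_u+\beta_v\le M(u,v)$ for all $u,v\in R$, with equality whenever $v=\pi(u)$.*

Fix positive integers $\Delta$ and $\lambda$. Define the *cost* of an arc by
$$c(u,v)=\min\{d(u,v),\Delta\},$$
and let the *surplus* of a tour $T$ be $\lambda|T|-c(T)$.

A *state* is a possibly empty collection of vertex-disjoint tours of positive surplus, with one vertex of each tour marked as its *representative*. Its *surplus vector* $w\in\mathbb Z^V$ assigns the surplus of each tour to the representative of that tour, and zero to all other vertices.

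**Lemma 1** *Given a state whose surplus vector $w$ has all entries at most $\Delta$, one can compute in polynomial time a price vector $p\in\mathbb Z^V$ and at most $n$ states, called its children, such that:*

(a) *each tour of a child contains the vertices of at least two tours of the given state;*

(b) *$w-p$ is a convex combination of the surplus vectors of the children;*

(c) *$p(P)\le d(P)+\Delta$ for every path $P$.*

*Proof* Let $R$ be the set of representatives, and let $T_v$ be the tour of $v\in R$. Apply Theorem 1 to the matrix
$$M(u,v)=c(u,v)\quad(u\ne v),\qquad M(v,v)=w_v .$$
Put $p_v=\alpha_v+\beta_v$ for $v\in R$, and $p_v=0$ otherwise. The diagonal constraints give $p_v\le w_v$, with equality if $\pi(v)=v$.

Drop the tours of the fixed points of $\pi$. For every other cycle $C$ of $\pi$, form a tour $T_C$ that follows $C$ and traverses $T_v$ on reaching each $v\in C$. The dual constraints are tight along $C$, so $c(C)=\sum_{v\in C}p_v$. Since the tours $T_v$ are disjoint, the surplus of $T_C$ is
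$$W_C=\sum_{v\in C}w_v-c(C)=\sum_{v\in C}(w_v-p_v),$$
which is a sum of nonnegative terms. If $W_C=0$, drop $T_C$. Otherwise keep it, and make $v\in C$ its representative with probability $(w_v-p_v)/W_C$.

This defines a random state satisfying (a). If $v$ lies on a kept cycle, then the expected entry of the new surplus vector at $v$ is $w_v-p_v$. At every other vertex, both this entry and $w_v-p_v$ are zero. Taking the possible outcomes as the children gives (b).

To keep the number of outcomes small, we make all choices with one uniform $\theta\in[0,1)$. Each kept cycle divides $[0,1)$ into intervals whose lengths are its probabilities, and selects the vertex whose interval contains $\theta$. There are fewer than $n$ interior division points in total. Hence there are at most $n$ outcomes, and we can list them.

For (c), let $v_1,\dots,v_j$ be the vertices of $R$ on $P$, in order. If there are none, then $p(P)=0$. Otherwise
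$$p(P)=\sum_{i=1}^{j-1}(\alpha_{v_i}+\beta_{v_{i+1}})+(\alpha_{v_j}+\beta_{v_1})\le\sum_{i=1}^{j-1}d(v_i,v_{i+1})+M(v_j,v_1)\le d(P)+\Delta .$$
The last step uses the triangle inequality and the fact that every entry of $M$, including those on the diagonal, is at most $\Delta$. □

### 2.2 Finding a Walk with Many Vertices

Moving to a random child in each round would give the right bound in expectation. To obtain a deterministic algorithm we carry a distribution over states instead, and keep its support small with a standard fact of linear programming [14]. If a rational system $A\mu=b$, $\mu\ge0$ with $m$ equations is feasible, then a *basic* feasible solution can be found in polynomial time. Such a solution is supported on linearly independent columns of $A$, and so has at most $m$ nonzero entries.

**Theorem 2** *There is a deterministic polynomial time algorithm that, given an asymmetric metric and integers $k\ge2$ and $\Delta\ge1$, returns a walk $Q$ with $d(Q)<\Delta$. If some walk of length less than $\Delta$ visits at least $k$ vertices, then $|Q|\ge k/(4\lceil\log k\rceil)$.*

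*Proof* Set
$$h=\lceil\log k\rceil,\qquad q=\frac{k}{2h},\qquad \lambda=\frac{\Delta}{q}.$$
After multiplying $d$ and $\Delta$ by $k$, we may assume that $\lambda$ is an integer. Call a tour $T$ *large* if $|T|\ge q$. A tour that is not large has surplus less than $\lambda q=\Delta$, so Lemma 1 applies to every state with no large tour.

The algorithm maintains a list of at most $n+1$ states $\sigma$, with surplus vectors $w^\sigma$ and probabilities $\mu_\sigma$. Let $z=\sum_\sigma\mu_\sigma w^\sigma$ be the mean surplus vector.

1. Begin with the single state in which every vertex forms its own tour. Thus $z_v=\lambda$ for all $v$.
2. While no listed state has a large tour, and for at most $h$ rounds, do the following. Apply Lemma 1 to each listed state $\sigma$, obtaining prices $p^\sigma$ and children. Put $z'=z-\sum_\sigma\mu_\sigma p^\sigma$. By Lemma 1(b), the system
$$\sum_\tau\mu'_\tau w^\tau=z',\qquad\sum_\tau\mu'_\tau=1,\qquad\mu'\ge0$$
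is feasible, where $\tau$ ranges over all the children. Find a basic feasible solution $\mu'$. Its support is the new list, with probabilities $\mu'$ and mean $z'$.
3. If no listed state has a large tour, return any single vertex. Otherwise traverse a large tour $T$ once, and group its vertex occurrences by $\lfloor x/\Delta\rfloor$, where $x$ is the cost accumulated so far. Each group is a subwalk of $T$. Return one with the most distinct vertices.

Each subwalk in Step 3 has cost less than $\Delta$. Hence $c=d$ on all its arcs, and its length is also less than $\Delta$.

Now suppose that a walk $P$ has $d(P)<\Delta$ and $|P|\ge k$. By skipping repeated vertices, we may take $P$ to be a path. We claim that Step 2 ends with a large tour. This is clear if it stops early, so assume that all $h$ rounds are performed. By Lemma 1(c), each round lowers $z(P)$ by less than $2\Delta$. At the end, therefore,
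$$z(P)>\lambda k-2h\Delta=0 .$$
So some listed state contains a tour. By Lemma 1(a) and induction, that tour has at least $2^h\ge k\ge q$ vertices, which proves the claim.

The large tour $T$ used in Step 3 has positive surplus, so $c(T)<\lambda|T|=\Delta|T|/q$. The number of groups is thus at most $|T|/q+1\le 2|T|/q$. One of them contains at least $q/2=k/(4h)$ distinct vertices.

Finally, we check the running time. Each round solves at most $n+1$ assignment problems and one system with at most $n(n+1)$ variables. Surpluses are integers between $0$ and $\lambda n$. If $N$ is a common denominator of the current probabilities, then $Nz'$ is integral. By Cramer's rule, the new probabilities have common denominator $N|\det A'|$, where $A'$ is a nonsingular submatrix of the coefficient matrix of the system. So each round adds only polynomially many bits to the denominator. □

### 2.3 Application to Directed *k*-TSP

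The two tour problems follow directly from Theorem 2. This subsection is not needed for orienteering.

**Theorem 3** *There are deterministic polynomial time algorithms with approximation ratio $O(\log^2k)$ for directed $k$-TSP (for $k\ge 2$), and $O(\log n)$ for minimum ratio ATSP.*

*Proof* Let $L$ be the length of an optimal tour. We try $B=0$ and every power of two up to $2n\max_{u,v}d(u,v)$, and keep the best feasible result. One trial has $L\le B\le 2L$. In that trial, the set
$$U=\{v\ne r: d(r,v)+d(v,r)\le B\}$$
contains all non-root vertices of the optimal tour.

For directed $k$-TSP, skip any trial with $|U|<k$, and otherwise repeat the following step while $j\ge1$ more vertices are needed. If $j\geq 2$, apply Theorem 2 to the unvisited vertices of $U$, with target $j$ and $\Delta=B+1$. If $j=1$, take any one of these vertices. Join both ends of the resulting walk to $r$, which gives a tour of length at most $3B$.

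In the correct trial, at least $j$ vertices of $U$ on the optimal tour are unvisited, and they lie on a path of length at most $B$. So a step with $j\ge2$ multiplies $j$ by at most $1-1/(4\lceil\log k\rceil)$. There are therefore $O(\log^2k)$ steps, and the concatenation of their tours has length $O(\log^2k)\cdot L$.

For minimum ratio ATSP, also try every value $k$ for the number of non-root vertices of the optimal tour, and perform just the first step. The correct trial gives a tour of length at most $6L$ with $\Omega(k/\log n)$ non-root vertices. □

## 3 Directed Orienteering

It remains to attach the endpoints without exceeding the length bound. Following [4], call $d(P)-d(a,b)$ the *excess* of an $a$-$b$ walk $P$. We first attach the endpoints at the price of doubling the excess (Lemma 2). We then pay for this by giving up half of the optimal walk (Theorem 4).

**Lemma 2** *Given vertices $a,b$ and integers $k\ge2$ and $E\ge0$, one can find in deterministic polynomial time an $a$-$b$ walk of excess at most $2E$. If some $a$-$b$ walk of excess at most $E$ visits at least $k$ vertices, then the walk found visits at least $k/(4\lceil\log k\rceil)$ vertices.*

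*Proof* Define
$$d'(u,v)=d(a,u)+d(u,v)-d(a,v).$$
By the triangle inequality for $d$, this is again an integer asymmetric metric, and $d'(a,v)=0$ for all $v$. The added terms telescope, so the $d'$-length of an $a$-$b$ walk equals its excess.

Let $U=\{v:d'(v,b)\le E\}$, which contains $b$. Apply Theorem 2 to $(U,d')$ with $\Delta=E+1$. We obtain a walk $Q$ in $U$ with $d'(Q)\le E$. Return the walk $a,Q,b$, whose $d'$-length is at most $0+E+E$.

An $a$-$b$ walk of excess at most $E$ has $d'$-length less than $\Delta$, and it lies in $U$ by the triangle inequality for $d'$. If it visits at least $k$ vertices, then Theorem 2 gives the claimed bound on $|Q|$. □

**Theorem 4** *There is a deterministic polynomial time algorithm for directed orienteering that returns an $s$-$t$ walk of length at most $D$. If $OPT\ge2$, this walk visits at least $OPT/(8\log OPT)$ vertices.*

*Proof* Try every $k\in\{2,\dots,n\}$ and every vertex $m$ for which
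$$E=\left\lfloor\frac{D-d(s,m)-d(m,t)}{2}\right\rfloor$$
is nonnegative. For each choice, form two candidates: apply Lemma 2 to $(s,m)$ and append $t$, and apply it to $(m,t)$ and prepend $s$. Both have length at most $d(s,m)+d(m,t)+2E\le D$. Output the best among these candidates and the direct walk $s,t$.

If $OPT=2$, any feasible walk meets the bound. So let $OPT\ge3$ and $k=\lceil OPT/2\rceil\ge2$. Cut an optimal walk at the point where it first reaches its $k$th distinct vertex, and call that vertex $m$. The first part visits $k$ vertices, and the second visits at least $OPT-k+1\ge k$.

The excesses of the two parts are integers with sum at most $D-d(s,m)-d(m,t)$, so one of them is at most $E$. By Lemma 2, the corresponding candidate visits at least
$$\frac{k}{4\lceil\log k\rceil}\ge\frac{OPT}{8\log OPT}$$
vertices. Here we used $k\ge OPT/2$ and $2^{\lceil\log k\rceil}\le2(k-1)\le OPT$. □
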